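\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}

\begin{document}

\title{\bf One Collision Suffices: A Short Proof of the Uncertainty Bound for Active Learning with Multiple Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expert labels are costly, and an active learner can save effort by mixing label requests with cheaper yes-or-no questions. The main theorem of Huang, Yang and Fu bounds the final uncertainty of such a learner by a multiple of $(B+n/\log n)^{-\alpha/d}$, for budget $B$, initial sample size $n$, H\"older exponent $\alpha$ and dimension $d$. We give a short proof by the pigeonhole principle. Once two revealed labels fall in the same cell of a grid, the uncertainty is small everywhere, and it cannot recover before the budget ends. The proof also covers traditional active learning and removes a term $1/B$ from the failure probability. One hypothesis needs a correction: an exponent printed as $t>\alpha/d+1$ must satisfy $t\ge d/\alpha$. We prove the bound in this range and give a counterexample for every smaller $t$.
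\end{abstract}

%-----------------------------------------------------------------
\section{Introduction}
\label{sec:intro}

Annotation is often the most expensive part of building a classifier, and active learning tries to spend it where it matters. Established approaches include uncertainty sampling \citep{lewis}, core-set selection \citep{sener}, and learning from yes-or-no feedback \citep{hu}. \citet{huang} proposed active learning with multiple questions (ALMQ), which chooses the question as well as the point. Their main result, Theorem~3, bounds the expected final uncertainty of ALMQ. Their Theorem~1 is the corresponding bound when only labels can be requested.

A proof has three obstacles to overcome. First, refitting the model can increase the uncertainty. Second, an answer ``No'' need not reveal a label, yet it removes a point from the candidate set. Third, the number of queries is random. \citet{huang} describe their proof as an adaptation of the proof of their Theorem~1, using general formulas for the information gain and a lemma on the best class to ask about. Their bound involves an effective budget, defined by a quadratic equation, that accounts for the random costs. The details are in a separate supplement that we have not seen, so our comparison is with this description. We know of no other proof.

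Our argument looks for a single good moment. Divide the input space into fewer cells than there will be revealed labels. Some query then lands in a cell that already holds a label. That query has low uncertainty, although it is nearly the most uncertain candidate, so the uncertainty is low everywhere. The same grid construction shows that the uncertainty can only climb back slowly.

The ingredients have precedents. Applying the pigeonhole principle to greedily chosen points goes back at least to \citet{gonzalez}. The closest use that we know is by \citet{bull}, who covers the domain to limit how often a Gaussian process can be uncertain at the queried point. Selection that is greedy up to a constant factor is standard in approximation theory (see, for example, \citealp{wenzel}). The union bound over empty cells is the usual estimate for a random covering radius \citep{reznikov}, and taking a negative power to linearize a recursion is folklore. The model, the assumptions and the rate are due to \citet{huang}.

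The proof is simple in three respects. (1) It never shows that a query reduces the mean uncertainty, so there is no expected decrease to estimate and iterate. (2) It does not use the probabilities with which questions are chosen, so it needs no effective budget and no concentration bound for the costs. (3) It proves both theorems at once, without using any result of \citet{huang}.

Section~\ref{sec:background} describes the two procedures, and Section~\ref{sec:method} introduces the grid. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} discusses their scope. The proofs follow in the attached supplementary material, where Section~S1 contains the main proof and Section~S2 treats complements that the main proof does not use.

%-----------------------------------------------------------------
\section{Background and Notation}
\label{sec:background}

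Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(X,Y)$, where $X$ has density $\pi$ on $\mathcal X=[0,1]^d$ and $Y\in\{1,\dots,C\}$, $C\ge2$. We also write $\pi$ for the law of $X$. The learner sees the pool $X_1,\dots,X_N$ and an initial training set $\mathcal D_0$ of $n$ pairs drawn uniformly without replacement. At time $b$, that is, after $b$ queries, it has a fitted probability vector $p(x)$, a most probable class $c(x)$, and an uncertainty function $AL_b(x)$. It then queries a point $z_b$ and refits. With $T$ the total number of queries, the final uncertainty is
$$AL_{last}=\int AL_T\,d\pi .$$

In \emph{traditional active learning}, every pool point is a candidate. Each of the $B$ queries requests the label of a candidate that maximizes $AL_b$.

In \emph{ALMQ}, the candidates are the pool points that are neither initial nor already queried. (An optional filter on this set is treated in Subsection~\ref{subsec:variants}.) The ``Class'' question requests the label of $x$ and costs $1$. The ``Is'' question asks whether $x$ has class $c$ and costs $c_1\in(0,1]$. The gain of an answer is the least total variation distance from $p(x)$ to a probability vector that makes the answer certain. The gain of a question is the average over its answers under $p(x)$, and $AL_b(x)$ is the gain of ``Class''. Each question is optimized over the candidates, with ties between classes going to $c(x)$. One affordable question is then drawn with probability proportional to its squared gain; if all gains vanish, we take ``Is''. The procedure stops when less than $c_1$ of the budget $B$ remains.

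Put $H=B/c_1$, with $c_1=1$ in the traditional case. We take $B\ge1$, and $n+H\le N$ so that the candidates cannot run out. Since every cost lies in $[c_1,1]$,
\begin{equation}
\label{eq:T}
\eta H\le\lfloor B\rfloor\le T\le H,\qquad \eta:=c_1/2 .
\end{equation}
A query \emph{succeeds} if it is a ``Class'' query or is answered ``Yes''. A point is \emph{labeled} if it is initial or has been queried successfully. This agrees with \citet{huang}, where a ``Yes'' enters the training loss exactly as a label does.

%-----------------------------------------------------------------
\section{Methodology}
\label{sec:method}

\subsection{The grid}
For real $m\ge1$, the \emph{$m$-grid} is the partition of $\mathcal X$ into $\lfloor m^{1/d}\rfloor^d$ congruent cubes, called cells. There are at most $m$ cells. Each has volume at least $1/m$ and diameter at most $2\sqrt d\,m^{-1/d}$. Hence a H\"older function that is small somewhere in every cell is small everywhere. We use this observation three times: for the initial points, for the points where refitting does not raise the uncertainty, and for the candidates and labeled points.

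\subsection{The scale of uncertainty}
Let $\epsilon\ge0$ be the uncertainty tolerated at labeled points, let $\alpha$ be the H\"older exponent of $AL_b$, and put $\beta=\alpha/d$. Define
$$f_b=(AL_b-\epsilon)_+,\qquad u_b=\int f_b\,d\pi,\qquad v_b=u_b^{-1/\beta}\in(0,\infty].$$
The goal is to show that $v_T$ is at least of order $H$. A collision in a grid with about $m$ cells makes $v_b$ at least of order $m$, and each later query lowers $v_b$ by at most a small constant. We therefore take $m$ to be a fixed fraction of $H$.

%-----------------------------------------------------------------
\section{Theory}
\label{sec:theory}

We state (1) the bound for traditional active learning, (2) the bound for ALMQ, (3) its extension to two variants of the procedure, and (4) the exact range of the exponent $t$ in A5. The assumptions are those of \citet{huang}, imposed at every time $b$ with fixed positive constants $K,K_0,K',\alpha,t,t'$.
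\begin{enumerate}[{A}1]
\item $0\le AL_b\le1$.
\item $0<\underline\pi\le\pi(x)\le\bar\pi<\infty$ on $\mathcal X$.
\item $AL_b(x)\le\epsilon$ at every labeled point $x$.
\item $|AL_b(x)-AL_b(x')|\le K\|x-x'\|^\alpha$ on $\mathcal X$.
\item $\pi\{f_{b+1}>f_b\}\le K_0u_b^t$.
\item $\Pr(Y=c(x)\mid X=x)\ge p_{c(x)}(x)-K'\left(\int AL_b\,d\pi\right)^{t'}$.
\end{enumerate}
We take the distance in A4 to be Euclidean, as the exponent $\alpha/d$ presupposes. If $\alpha>1$, then A3 and A4 force $f_b\equiv0$, so we assume $\alpha\le1$. The indicator in the printed form of A5 lacks an inequality sign; our form follows the authors' explanation that A5 limits the set where uncertainty increases. The range of $t$ is specified in each result.

\subsection{Traditional active learning}
The first result corresponds to Theorem~1 of \citet{huang}.
\begin{Theo}
\label{thm:trad}
Assume A1 to A5 with $t>d/\alpha$, and fix $\Lambda>0$. There are positive constants $n_0,K_3,K_4$, independent of $n,N,B$, with the following property. If $n\ge n_0$ and $B\le\Lambda N/\log N$, then with probability at least $1-(N\log N)^{-1}-(n\log n)^{-1}$, traditional active learning satisfies
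$$AL_{last}\le\left(K_3B+K_4\,n/\log n\right)^{-\alpha/d}+\epsilon .$$
\end{Theo}
The conditions on $n$ and $N$ are the ones that \citet{huang} give after their theorem: $n_0=O(1)$ and $B=O(N/\log N)$.

\subsection{Active learning with multiple questions}
We need only the following facts about the gains. The first two assertions are also in \citet{huang}, and we prove all three directly.
\begin{Lem}
\label{lem:greedy}
In ALMQ, $AL_b=\sum_cp_c(1-p_c)$, and ``Is'' with class $c$ has gain $2p_c(1-p_c)$. The latter is maximized at $c(x)$. In traditional active learning, and in ALMQ with $\epsilon=0$, every candidate $x$ satisfies $f_b(x)\le Cf_b(z_b)$.
\end{Lem}

\begin{Theo}
\label{thm:main}
Assume A1 to A6 with $\epsilon=0$ and $t>d/\alpha$, and fix $\Lambda>0$. There are positive constants $n_0,K_3,K_4$, independent of $n,N,B$, with the following property. If $n\ge n_0$ and $B/c_1\le\Lambda N/\log N$, then with probability at least $1-(N\log N)^{-1}-(n\log n)^{-1}$, ALMQ satisfies
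$$E[AL_{last}\mid\mathcal D_0]\le\left(K_3B/c_1+K_4\,n/\log n\right)^{-\alpha/d}.$$
The same holds if the expectation is also conditioned on the pool.
\end{Theo}

Theorem~3 of \citet{huang} allows an additional failure probability $1/B$. In place of $B/c_1$ it has $\lfloor\max(\tilde B,B)\rfloor$, where
$$\tilde B=\frac{2Bc_1L+w-\sqrt{4Bc_1Lw+w^2}}{2c_1^2L^2},\quad L=\frac{4+C^2c_1}{4+C^2c_1^2},\quad w=\frac{(1-c_1)^2}{2}\log B .$$
The square root is at least $w$, and $L\ge1$. Hence $\max(\tilde B,B)\le B/c_1$, and Theorem~\ref{thm:main} implies their bound. The convention $n+H\le N$ loses nothing: if it fails, then $n\ge N/2$ for large $N$, and Step~1 of the proof already gives the result.

\subsection{Cost adjustment and the exploration filter}
\label{subsec:variants}
As in the original statement, the constants in Theorem~\ref{thm:main} may depend on $c_1$. The form of $L$ suggests that gains are meant to be divided by costs, since $c_1L$ is the mean cost when the odds of ``Class'' to ``Is'' are $C^2c_1^2:4$. Under that rule the dependence disappears, so cheaper questions do improve the bound.
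\begin{Prop}
\label{prop:cost}
If questions are drawn with probability proportional to $(\mathrm{gain}/\mathrm{cost})^2$, then Theorem~\ref{thm:main} holds with constants that are also independent of $c_1$.
\end{Prop}

The optional exploration filter of \citet{huang} has fixed parameters $q,\rho\in(0,1)$ and $S\ge2$. Let $d_1$ be the $q$-quantile of the distances between distinct pool points, and put $d_s=d_1(S-s)/(S-1)$. The filter keeps the pool points farther than $d_s$ from all initial and queried points. Here $s$ is the first index that leaves more than $\rho N$ points, or $S$ if there is none.
\begin{Prop}
\label{prop:filter}
Theorem~\ref{thm:main} and Proposition~\ref{prop:cost} remain true when this filter is used with the Euclidean distance.
\end{Prop}

\subsection{The exponent in Assumption A5}
\citet{huang} print the condition $t>\alpha/d+1$. This may be a misprint for $t>d/\alpha+1$, which Theorems~\ref{thm:trad} and~\ref{thm:main} cover. The next result settles all remaining values of $t$.
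\begin{Prop}
\label{prop:exponent}
Let $0<\alpha\le1$.
\begin{enumerate}[(a)]
\item If $t=d/\alpha$, the conclusions of Theorems~\ref{thm:trad} and~\ref{thm:main} hold for a sufficiently small constant $\Lambda$.
\item If $0<t<d/\alpha$, there is a learner satisfying A1 to A6, with $\epsilon=0$ and $c_1=1$, such that for every $n$ and every $R>0$, some budget $B$ gives
$$\lim_{N\to\infty}\Pr\left(AL_{last}\ge RB^{-\alpha/d}\right)=1$$
under both procedures.
\end{enumerate}
\end{Prop}
For example, $\alpha=1$, $d=3$, $t=2$ satisfies the printed condition, but by part (b) neither bound holds with $n_0=O(1)$. If $n_0$ were instead allowed to grow with $B$, Step~1 of our proof would give both bounds for every $t$, on taking $n/\log n\ge H$.

%-----------------------------------------------------------------
\section{Concluding Remarks}
\label{sec:conclusion}
The rate for ALMQ comes from three properties. First, each query is within a constant factor of the most uncertain candidate. Second, each query reveals a label with probability bounded below. Third, the uncertainty rebounds slowly. The rule for choosing between affordable questions affects only the constants.

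The analysis assumes that A3 holds after every query, which need not be the case when the model is refitted in batches. It also does not cover a filter based on distances between logits, about which A1 to A6 give no information. Both settings would need further hypotheses.

%-----------------------------------------------------------------
\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{S1\quad Proof of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Making class $c$ certain requires moving mass $1-p_c$, and making it impossible requires moving mass $p_c$. Averaging over the answers gives both formulas. For $l\ne c=c(x)$ we have $p_l\le\min(p_c,1-p_c)$, so $p_l(1-p_l)\le p_c(1-p_c)$. Thus an ``Is'' query maximizes $g=\max_cp_c(1-p_c)$ over the candidates. Since $g\le AL_b\le Cg$, it satisfies $AL_b(x)\le Cg(z_b)\le C\,AL_b(z_b)$. A label request maximizes $f_b$ itself.
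\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:trad} and~\ref{thm:main}]
Put $A=K(2\sqrt d)^\alpha$ and $\gamma=1/(2C)$, and note that $\underline\pi\le1$. By A2 and A4, every cell $Q$ of the $m$-grid satisfies
\begin{equation}
\label{eq:grid}
\pi(Q)\ge\underline\pi/m,\qquad |f_b(x)-f_b(x')|\le Am^{-\beta}\quad(x,x'\in Q).
\end{equation}
Below, ``$n$ large'' refers to a threshold independent of $N$ and $B$.

\medskip\noindent\emph{Step 1: the initial sample.}
Let $m_0=\underline\pi n/(2\log n)$, and let $\mathcal E$ be the event that every cell of the $m_0$-grid contains an initial point. Then $\Pr(\mathcal E^c)\le m_0e^{-\underline\pi n/m_0}\le(n\log n)^{-1}$. From now on we work on $\mathcal E$. By A3 and \eqref{eq:grid},
\begin{equation}
\label{eq:initial}
u_b\le Am_0^{-\beta}\quad\text{for all }b.
\end{equation}
An ``Is'' query goes to a point whose label has not been examined, so A6 applies conditionally on the past. As $p_{c(x)}(x)\ge1/C$, it follows for $n$ large that every query succeeds with probability at least $\gamma$, given the past and the choice of query.

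\medskip\noindent\emph{Step 2: the uncertainty rebounds slowly.}
Suppose $u_b>0$, and take the $m'$-grid with $m'=\underline\pi/(2K_0u_b^t)$, which is at least $1$ for $n$ large. By A5 and \eqref{eq:grid}, the set $\{f_{b+1}>f_b\}$ is too small to contain a cell. So $f_{b+1}-f_b$ is nonpositive somewhere in every cell, and is at most $2A(m')^{-\beta}$ everywhere. Integrating over $\{f_{b+1}>f_b\}$ gives $u_{b+1}\le u_b+A_1u_b^{t(1+\beta)}$ for a constant $A_1$. Since $u\mapsto u^{-1/\beta}$ is decreasing and convex,
\begin{equation}
\label{eq:slow}
v_{b+1}\ge v_b-\frac{A_1}{\beta}\,u_b^{(1+\beta)(t-1/\beta)}\ge v_b-\kappa_n ,
\end{equation}
where $\kappa_n$ is obtained by inserting \eqref{eq:initial}. Because $t>1/\beta$, we have $\kappa_n\to0$. If $u_b=0$, then A5 gives $u_{b+1}=0$, so $v_{b+1}\ge v_b-\kappa_n$ still holds.

\medskip\noindent\emph{Step 3: one collision.}
Put $m=\delta H$, where $\delta=\gamma\min\{\eta/4,\ \underline\pi/(3\Lambda)\}$. We will bound $u_T$, or its conditional mean, by a constant times $m^{-\beta}$. Since $u_T\le1$, we may assume $m\ge1$. Consider the events
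\begin{align*}
\mathcal G&=\{\text{each cell of the $m$-grid always holds a candidate or a labeled point}\},\\
\mathcal M&=\{\text{more than $m$ queries succeed}\}.
\end{align*}
On $\mathcal G$, Lemma~\ref{lem:greedy}, A3 and \eqref{eq:grid} give
\begin{equation}
\label{eq:greedy}
u_b\le Cf_b(z_b)+Am^{-\beta}\quad(b<T).
\end{equation}
On $\mathcal M$, two successful queries fall in the same cell. At the time $\tau$ of the later one, $f_\tau(z_\tau)\le Am^{-\beta}$. On both events, therefore, $v_\tau\ge2am$, where $2a=\{(C+1)A\}^{-1/\beta}$. For $n$ large we have $\kappa_n\le a\delta$, and \eqref{eq:slow} yields $v_T\ge2am-\kappa_nH\ge am$. Thus
\begin{equation}
\label{eq:path}
u_T\le(am)^{-\beta}\quad\text{on }\mathcal E\cap\mathcal G\cap\mathcal M .
\end{equation}

\medskip\noindent\emph{Step 4: the two events are likely.}
A cell $Q$ with $N_Q\ge0$ pool points violates $\mathcal G$ only if it receives $N_Q$ queries and they all fail. Given the pool and $\mathcal D_0$, this has probability at most $(1-\gamma)^{N_Q}$ on $\mathcal E$. Since $N_Q$ is binomial, $E(1-\gamma)^{N_Q}=\{1-\gamma\pi(Q)\}^N$. Using $m\le\gamma\underline\pi N/(3\log N)$, we get
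\begin{equation}
\label{eq:G}
\Pr(\mathcal E\setminus\mathcal G)\le me^{-\gamma\underline\pi N/m}\le mN^{-3}\le\frac1{2N^2\log N}.
\end{equation}
In traditional active learning $\mathcal M$ is certain, since $m<B$. So \eqref{eq:path} holds with the probability required in Theorem~\ref{thm:trad}.

For ALMQ, let $\mathcal F$ be generated by $\mathcal D_0$, with or without the pool. By \eqref{eq:G} and Markov's inequality, $\Pr(\mathcal E\setminus\mathcal G\mid\mathcal F)\le1/N$ outside an event of probability at most $(N\log N)^{-1}$. Let $\xi_b$ indicate success at time $b$, with $\xi_b=1$ for $b\ge T$, and put $k=\lceil\eta H\rceil$. By \eqref{eq:T}, $k\le T$. On $\mathcal E$, each $2^{-\xi_b}$ has mean at most $1-\gamma/2$ given the past, so
\begin{equation}
\label{eq:M}
\Pr(\mathcal M^c\mid\mathcal F)\le\Pr\Big(\sum_{b<k}\xi_b\le m\Bigm|\mathcal F\Big)\le2^m(1-\gamma/2)^k\le e^{-m},
\end{equation}
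where we used $\gamma k\ge4m$. As $u_T\le1$, $1\le m\le N$ and $\beta\le1$, we obtain, with the probability required in Theorem~\ref{thm:main},
\begin{equation}
\label{eq:mean}
E[u_T\mid\mathcal F]\le(am)^{-\beta}+1/N+e^{-m}\le(a^{-\beta}+2)\,m^{-\beta}.
\end{equation}

Finally, $AL_{last}\le u_T+\epsilon$ and $\min(x^{-\beta},y^{-\beta})\le(x/2+y/2)^{-\beta}$. Combining \eqref{eq:initial} with \eqref{eq:path} proves Theorem~\ref{thm:trad}, and combining it with \eqref{eq:mean} proves Theorem~\ref{thm:main}.
\end{proof}

\section*{S2\quad Proofs of the Complements}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The constants above depend on $c_1$ only through $\eta$, and $T\ge\eta H$ was used only in \eqref{eq:M}. Take $\eta=1/(4C)$ instead. It suffices to show $\Pr(T<\eta H\mid\mathcal F)\le4C/H$, which adds at most $4Cm^{-\beta}$ to \eqref{eq:mean}. Here $H\ge2$ because $m\ge1$.

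By Lemma~\ref{lem:greedy}, the best ``Class'' gain is at most $C/2$ times the best ``Is'' gain. So ``Class'' is chosen with probability at most $C^2c_1^2/4$. Let $Z_b$ be the cost at time $b$ divided by $c_1$, with $Z_b=0$ for $b\ge T$. Given the past, $Z_b$ has second moment at most $1+C^2/4\le C^2$, and hence mean at most $C$. If $T<\eta H$, then $\sum_{b<\lfloor\eta H\rfloor}Z_b>H-1\ge H/2$, whereas the conditional means add up to at most $H/4$. The difference is a martingale sum with variance at most $C^2\eta H=CH/4$. Chebyshev's inequality gives the bound $4C/H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Define $r$ by $\bar\pi(2r)^d=q/2$. A binomial variable with $k$ trials exceeds its mean by $ky$ or more with probability at most $e^{-2ky^2}$ \citep{hoeffding}. Hence, outside an event of probability at most $Ne^{-q^2(N-1)/2}$, every pool point has fewer than $q(N-1)$ others within distance $r$, and so $d_1\ge r$. On $\mathcal E$, for $n$ large, every point of $\mathcal X$ is within $r/(S-1)$ of an initial point. Every positive threshold then leaves no candidates, so the filter uses $d_S=0$ and the run coincides with the unfiltered run. Since $N\ge n$ is large, the exceptional probability is at most $(2N^2\log N)^{-1}$. Add it to \eqref{eq:G} before applying Markov's inequality.
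\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}(a)]
Now \eqref{eq:slow} holds with a constant $\kappa>0$ that need not be small, so we count volume instead of cells. Enlarge $K$ so that $K\ge1$. Define $\mathcal G$ with $m=(2A)^{1/\beta}(1+\kappa)H$, and take $\Lambda$ so small that $m\le\gamma\underline\pi N/(3\log N)$. Then \eqref{eq:G} and \eqref{eq:greedy} remain valid. Put $s=\delta H$ and $w_j=1/(s+\kappa j)$, with a new constant $\delta\le1$ chosen below. As before, we may assume $s\ge1$.

Suppose that $\mathcal E\cap\mathcal G$ holds and $v_T<s$. By \eqref{eq:slow}, $u_b\ge w_{T-b}^\beta\ge2Am^{-\beta}$. By \eqref{eq:greedy}, A3 and A4, the distance from $z_b$ to every point labeled at time $b$ is then at least $r_b=(2CK)^{-1/\alpha}w_{T-b}^{1/d}\le1$. Since $r_b$ increases with $b$, the open balls of radius $r_b/2$ around the successful queries are disjoint subsets of $[-1,2]^d$. Therefore
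\begin{equation}
\label{eq:pack}
\sum_{b<T}\xi_bw_{T-b}\le A_2,
\end{equation}
with $A_2$ independent of $\delta$. Choose $\delta$ so small that, for all integers $k\ge\eta H$,
$$\sum_{j=1}^kw_j\ge\int_1^{k+1}\frac{dy}{s+\kappa y}\ge\frac1\kappa\log\frac{\kappa\eta}{(1+\kappa)\delta}\ge\frac{2(A_2+1)}{\gamma}.$$
In the traditional case this contradicts \eqref{eq:pack}, so $u_T\le s^{-\beta}$ on $\mathcal E\cap\mathcal G$. For ALMQ, use $1-e^{-y}\ge y/2$ on $[0,1]$. For each fixed $k\ge\eta H$ we get, on $\mathcal E$,
$$\Pr\Big(\sum_{b<k}\xi_bw_{k-b}\le A_2\Bigm|\mathcal F\Big)\le e^{sA_2}\prod_{j=1}^k\left(1-\frac{\gamma sw_j}2\right)\le e^{-s}.$$
There are at most $H$ possible values of $T$. So \eqref{eq:mean} is replaced by $E[u_T\mid\mathcal F]\le s^{-\beta}+1/N+He^{-s}=O(H^{-\beta})$, and the proof ends as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}(b)]
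The learner will hide its uncertainty in a region until shortly before the budget ends. Let $\pi$ be uniform, $C=2$ and $Y\equiv1$. Fix disjoint open cubes $W_0,W_1,\dots$ in $\mathcal X$. When the labeled set $\mathcal L$ has size $s$, put
$$AL(x)=\tfrac12\operatorname{dist}\left(x,\ \mathcal L\cup(\mathbb R^d\setminus U_s)\right)^\alpha,$$
where $U_s$ is the union of $W_0$ and the subcubes opened at sizes up to $s$, as specified below. Define $p_1>1/2$ by $2p_1(1-p_1)=AL$. Then A1 to A4 and A6 hold, the two questions have equal gains, and every query succeeds.

Write $u=\int AL\,d\pi$. Suppose $W_j$ is cut into $k$ congruent open subcubes, of which at least $k/4$ lie in $U_s$ and contain no labeled point. Integrating over their concentric half-size cubes gives
\begin{equation}
\label{eq:lower}
u\ge a_jk^{-\beta},
\end{equation}
where $a_j>0$ depends only on $W_j$, $d$ and $\alpha$. Apply this to $W_0$, with $k$ a $d$th power in $[2s,2^{d+1}s]$. It shows that $u\ge a_*s^{-\beta}$ always, for a constant $a_*>0$.

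For $j\ge1$, cut $W_j$ into $k_j$ congruent open subcubes, where $k_j$ is an even $d$th power, and put $s_j=\lfloor k_j^{1/(t\beta)}\rfloor$. Open two of these subcubes at each size $s\in(s_j-k_j/2,\,s_j]$. Since $t\beta<1$, the $k_j$ can be chosen to grow so fast that these intervals are disjoint subsets of $(1,\infty)$ and $a_j(s_j/k_j)^\beta\ge j$. When a label is added, $AL$ can increase only on the newly opened subcubes. If these lie in $W_j$, their volume is at most $2/k_j\le2s_j^{-t\beta}\le2(u/a_*)^t$, where $u$ is the value before the addition. Hence A5 holds.

Fix $n$, take $j$ with $k_j\ge4n$ and $s_j\ge2n$, and let $B=s_j-n$. With probability tending to $1$ as $N\to\infty$, the cube $W_0$ contains more than $s_j$ pool points. Every query then has positive uncertainty and lies in the current $U_s$. Thus $W_j$ receives at most $k_j/2$ queries and holds at most $k_j/4$ initial points. By \eqref{eq:lower},
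$$AL_{last}\ge a_jk_j^{-\beta}\ge js_j^{-\beta}\ge j(2B)^{-\beta}.$$
Taking also $j\ge2^\beta R$ completes the proof.
\end{proof}

\end{document}
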